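# Gradient Tracking over Non-Ideal Links: A Necessary and Sufficient Condition for Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time gradient tracking when every transmitted value passes through a nondecreasing map $g$. Doostmohammadian, Aghasi and Zarrabi state that these dynamics reach the optimizer over connected undirected networks if $g$ is odd and sector-bounded. We show that this condition is neither necessary nor sufficient, and we find the exact one. For locally nonconvex costs over jointly connected balanced digraphs, all sufficiently small step sizes give convergence from a prescribed bounded set if and only if $g$ is strictly increasing and $\liminf_{s\to0}(g(rs)-g(s))/s>0$ for every $r>1$. Oddness, continuity and sector bounds play no role. We then show that a common periodic modulation of the transmitted values gives exact, exponential convergence for every nonconstant nondecreasing $g$, including clipping and the one-bit sign map. For sector-bounded maps and uniform quantizers, and costs with bounded Hessians, this convergence is global with an explicit step size.

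## 1 Introduction

**Background:** In distributed support-vector machines (D-SVM), agents with private costs $f_i$ must agree on a minimizer of $\sum_i f_i$. To model quantized or saturated links, Doostmohammadian, Aghasi and Zarrabi [1] proposed the gradient-tracking (GT) dynamics

$$
\dot x_i=\sum_j w_{ij}\big(g(x_j)-g(x_i)\big)-\alpha y_i,\qquad
\dot y_i=\sum_j a_{ij}\big(g(y_j)-g(y_i)\big)+\frac{d}{dt}\nabla f_i(x_i).\tag{1}
$$

Their main result [1, Theorem 2] asserts convergence to the optimizer for small $\alpha$. It assumes positive-definite local Hessians and connected undirected networks. It also assumes that $g$ is odd and nondecreasing with $0<\kappa\le g(s)/s\le\mathcal K$, where $\kappa,\mathcal K$ meet a circle-criterion condition. This assertion fails whenever $g$ is constant on an interval, as the logarithmic quantizer is (Example 1). We therefore ask which links give exact convergence, and what can be done for the others.

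**Literature Review:** GT with linear links is treated in [2, 6, 7]. The sector-bounded claim was later extended to balanced digraphs and locally nonconvex costs [3, 4], and to momentum methods [5]. These works examine eigenvalues at frozen times, and Example 1 applies to the dynamics of [3, 4] as well. Consensus over nonlinear links, without optimization, is analysed in [8]. Direct quantization is known to obstruct exact consensus [9] and optimization [10]. Existing remedies use replicas of the neighbours' states [11], encoder–decoder pairs [12], or modular arithmetic [10].

Three ideas used below come from earlier work. Sums of sorted states are the Lyapunov functions of Hendrickx and Tsitsiklis [13] for cut-balanced consensus. Small-gain analysis of GT is due to Nedić, Olshevsky and Shi [6]. Smoothing a nonlinearity by dither is classical [14]; random dither appears in quantized consensus [15], and shared rounding randomness in [10].

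**Contributions:**

- Theorem 1 shows that a condition on the $y$-channel alone forces every trajectory to have finite length. The step size does not depend on the network or the nonlinearity of the $x$-channel.
- Theorem 2, the main result, characterizes the nondecreasing maps for which (1) converges exactly. It allows nonconvex local costs and digraphs that are disconnected at every instant.
- Theorem 3 and Corollary 2 give exact exponential convergence through any nonconstant nondecreasing link, using a common modulation. The step size is constant, and no agent stores information about its neighbours. For bounded Hessians, the result is global on the whole class of links considered in [1].

**Paper organization:** Section 2 proves two consensus estimates. Sections 3 and 4 state the problem and the dynamics. Section 5 contains the convergence results, Section 6 gives examples, and Section 7 concludes.

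## 2 Preliminaries

### 2.1 Notations

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^1$ norm and its induced matrix norm. For $v=[v_1;\dots;v_n]$ with $v_i\in\mathbb R^m$, put

$$\bar v=\frac1n\sum_i v_i,\qquad v^\perp=v-\mathbf 1_n\otimes\bar v,\qquad N(v)=\frac1n\sum_{i,j}\|v_i-v_j\|.$$

The seminorm $N$ satisfies $\|v^\perp\|\le N(v)\le2\|v\|$. Differential relations hold almost everywhere. When $R=\infty$, the interval $[-R,R]$ means $\mathbb R$.

### 2.2 Recall on Algebraic Graph Theory

A *network* is a matrix $W(t)$ of nonnegative, locally integrable weights that is weight-balanced: $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. A *cut* is a nonempty proper subset $S$ of the agents. By balance,

$$c_W(S,t):=\sum_{i\in S,\,j\notin S}w_{ij}(t)=\sum_{i\in S,\,j\notin S}w_{ji}(t).$$

For $c,T>0$, we call the network

- *$c$-connected* if $c_W(S,t)\ge c$ for all $S,t$;
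- *$(c,T)$-connected* if $\int_t^{t+T}c_W(S,\tau)\,d\tau\ge cT$ for all $S,t$;
- *persistently connected* if $\int_0^\infty c_W(S,\tau)\,d\tau=\infty$ for all $S$.

Each condition implies the next. Arbitrary switching among finitely many strongly connected balanced digraphs is $c$-connected for some $c$.

### 2.3 Auxiliary Results on Monotone Consensus

A *link map* is a locally bounded Borel function $(t,s)\mapsto g_t(s)$ that is nondecreasing in $s\in\mathbb R$. It acts on vectors entrywise. An *output* of $v(t)$ is a measurable $u(t)$ with $g_t(v(t)-)\le u(t)\le g_t(v(t)+)$ entrywise.

Let $v$ be locally absolutely continuous, with output $u$, and suppose that

$$\dot v_i=\sum_jw_{ij}(u_j-u_i)+p_i.\tag{2}$$

Put $D=\sum_{i,j}w_{ij}\|u_i-u_j\|$, so that $\|\dot v-p\|\le D$. The first lemma adapts the sorting argument of [13] to monotone outputs and an input $p$.

**Lemma 1.** *Along (2), $\frac{d}{dt}N(v)\le-\frac2nD+N(p)$.*

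*Proof.* All terms are sums over coordinates, so let $m=1$. Fix a time at which (2) holds and all $v_i$ and $|v_i-v_j|$ are differentiable. At such a time, $v_i=v_j$ implies $\dot v_i=\dot v_j$. Since $v_i>v_j$ implies $u_i\ge u_j$, we can label the agents so that both $v$ and $u$ are nonincreasing in the index.

Write $\ell_i=\sum_jw_{ij}(u_j-u_i)$, so that $\sum_i\ell_i=0$. Then

$$\frac n2\frac{d}{dt}N(v)=\sum_{i<j}(\dot v_i-\dot v_j)\le2\sum_{k=1}^{n-1}\sum_{i\le k}\ell_i+\frac n2N(p).$$

Let $c_k=c_W(\{1,\dots,k\},t)$. Balance gives

$$\sum_{i\le k}\ell_i=\sum_{i\le k<j}(w_{ij}u_j-w_{ji}u_i)\le-c_k(u_k-u_{k+1}).$$

Writing each $u_i-u_j$ as a sum of consecutive differences gives $D=2\sum_kc_k(u_k-u_{k+1})$, and the claim follows. ∎

**Definition 1.** Let $\eta,T>0$ and $\varepsilon\ge0$. The pair $(W,g_t)$ is *$(\eta,\varepsilon,T)$-exciting on $[-R,R]$* if, for all $t\ge0$, all cuts $S$, and all $a<b$ in $[-R,R]$,

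$$\frac1T\int_t^{t+T}c_W(S,\tau)\big(g_\tau(b)-g_\tau(a)\big)\,d\tau\ge\eta\big(b-a-\varepsilon\max\{|a|,|b|\}\big).$$

**Lemma 2.** *Suppose that $(W,g_t)$ is $(\eta,\varepsilon,T)$-exciting on $[-R,R]$, that (2) holds on $[t,t+T]$, and that the entries of $v(t)$ lie in $[-R,R]$. Then*

$$N(v(t))\le n^2\varepsilon\|v(t)\|+n^2\int_t^{t+T}\Big(\|\dot v\|+\frac{D}{\eta T}\Big)d\tau.$$

*Proof.* Again let $m=1$. Let $\Delta$ be the length of the largest gap between consecutive sorted entries of $v(t)$, and let $S$ be the set of agents above that gap. Then $N(v(t))\le\frac\Delta n\sum_{i,j}|i-j|\le n^2\Delta/3$. With $L=\int_t^{t+T}\|\dot v\|$, it suffices to prove

$$\Delta\le2L+\varepsilon\|v(t)\|+\frac1{\eta T}\int_t^{t+T}D.$$

Assume $\Delta>2L$, and take $a<b$ in the gap, at distance more than $L$ from its ends. Throughout $[t,t+T]$, the agents in $S$ stay above $b$ and the others stay below $a$. Hence $D(\tau)\ge c_W(S,\tau)(g_\tau(b)-g_\tau(a))$. Integrate, apply Definition 1, and let $b-a\uparrow\Delta-2L$. ∎

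## 3 Problem Statement

### 3.1 Mathematical Formulation

The agents minimize $F(x)=\sum_if_i(x_i)$ subject to $x_1=\dots=x_n$, where each $f_i:\mathbb R^m\to\mathbb R$ is $C^2$.

**Assumption 1.** For every $x\in\mathbb R^{nm}$, the matrix $\sum_i\nabla^2f_i(x_i)$ is positive definite. Moreover, $F(x)\to\infty$ whenever $|\bar x|\to\infty$ with $N(x)$ bounded.

The problem then has a unique optimizer $x^*=\mathbf 1_n\otimes\xi^*$. We put $\Phi(\xi)=\sum_i(f_i(\xi)-f_i(\xi^*))$.

**Remark 1.** The Hessian condition is the one used in [4], and it allows nonconvex $f_i$. By Taylor's theorem, Assumption 1 holds if $\sum_i\nabla^2f_i(x_i)$ is uniformly positive definite.

It also holds in the setting of [1], where all local Hessians are positive definite and an optimizer exists. There $\Phi$ is strictly convex with a minimizer, hence coercive. Convexity of each $f_i$ then gives $F(x)\ge2\sum_if_i(\bar x/2)-F(-x^\perp)$.

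### 3.2 Application in D-SVM

Agent $i$ holds feature vectors $\varphi_{ij}$ with labels $l_{ij}=\pm1$. For constants $C_0,k>0$, its smoothed hinge cost is

$$f_i(\omega,\nu)=|\omega|^2+\frac{C_0}{k}\sum_j\log\Big(1+e^{k(1-l_{ij}(\omega^\top\varphi_{ij}-\nu))}\Big).$$

Suppose that every agent has a sample and that both labels occur in the network. Then the local Hessians are positive definite and bounded, and an optimizer exists. Thus Assumption 1 holds, although the cost is not strongly convex in $\nu$.

## 4 Dynamics subject to Link Nonlinearity

### 4.1 The Nonlinear Setup

Let $W,A$ be networks and let $g_t,h_t$ be link maps. We study

$$
\begin{aligned}
\dot x_i&=\sum_jw_{ij}\big(g_t(x_j)-g_t(x_i)\big)-\alpha y_i,\\
\dot y_i&=\sum_ja_{ij}\big(h_t(y_j)-h_t(y_i)\big)+\nabla^2f_i(x_i)\dot x_i.
\end{aligned}\tag{3}
$$

The dynamics (1) are the case $g_t=h_t=g$. A *solution* is a maximal, locally absolutely continuous pair that satisfies (3), with $g_t(x)$ and $h_t(y)$ replaced by outputs, and whose initial state satisfies

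$$\sum_iy_i(0)=\sum_i\nabla f_i(x_i(0)).\tag{4}$$

This includes Carathéodory and Filippov solutions. The resulting differential inclusion has nonempty compact convex values. It is measurable in time, upper semicontinuous in the state, and locally integrably bounded. Hence solutions exist, and bounded solutions are defined on $[0,\infty)$ [16, §7]. Uniqueness is not needed.

**Remark 2.** The difference $\sum_iy_i-\sum_i\nabla f_i(x_i)$ is conserved, so (4) is necessary for convergence to $(x^*,0)$. The local choice $y_i(0)=\nabla f_i(x_i(0))$ satisfies it. The choice $y(0)=0$ made in [1] does not in general.

Put $\sigma=\sum_iy_i$. By balance and (4),

$$\sigma=\sum_i\nabla f_i(x_i),\qquad\dot{\bar x}=-\frac\alpha n\sigma,\qquad\|y\|\le N(y)+\sqrt m\,|\sigma|.\tag{5}$$

Let $D_x,D_y$ denote the quantity $D$ for the two equations in (3). Lemma 1 gives

$$\frac{d}{dt}N(x)\le-\frac2nD_x+\alpha N(y),\qquad\|\dot x\|\le D_x+\alpha\|y\|.\tag{6}$$

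While $\|\nabla^2f_i(x_i)\|\le\gamma$ for all $i$, it also gives

$$\frac{d}{dt}N(y)\le-\frac2nD_y+2\gamma\|\dot x\|,\qquad\|\dot y\|\le D_y+\gamma\|\dot x\|.\tag{7}$$

### 4.2 The Modulated Setup

Suppose that the physical link is a fixed nondecreasing map $g$ and that the agents share a clock. Let $\theta(t)$ be the fractional part of $t/T$. By scaling or shifting each value before sending it, the agents realize the link maps

$$g_t(s)=h_t(s)=g\big(\theta(t)s\big)\tag{8}$$

or, for an amplitude $d>0$,

$$g_t(s)=h_t(s)=g\big(s+d(2\theta(t)-1)\big).\tag{9}$$

**Lemma 3.** *On a $c$-connected network, these link maps are $(\eta,0,T)$-exciting in the following cases.*

1. *Under (8), if $0<\kappa\le g(s)/s\le\mathcal K$ for $s\ne0$: on $\mathbb R$, with $\eta=c\kappa^2/(2\mathcal K)$.*
2. *Under (9), if $g$ is the uniform quantizer with step $\rho$ and $d=\rho/2$: on $\mathbb R$, with $\eta=c$.*
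3. *Under (9), if $g(s_0)>g(-s_0)$ and $d\ge R+s_0$: on $[-R,R]$, with $\eta=c\,(g(s_0)-g(-s_0))/(2d)$.*

*Proof.* The average $\hat g(s)=\frac1T\int_t^{t+T}g_\tau(s)\,d\tau$ does not depend on $t$. It suffices to bound its slope from below by $\eta/c$.

Under (8), $\hat g(s)=\int_0^1g(\theta s)\,d\theta=s^{-1}\int_0^sg$ for $s\neq 0$. This function is locally Lipschitz away from $0$ and continuous at $0$. Monotonicity and the sector bounds give, almost everywhere,

$$\hat g'(s)=\int_0^1\frac{g(s)-g(\theta s)}s\,d\theta\ge\int_0^1\max\{0,\kappa-\mathcal K\theta\}\,d\theta=\frac{\kappa^2}{2\mathcal K}.$$

Under (9), $\hat g(s)=\frac1{2d}\int_{s-d}^{s+d}g$. Thus $\hat g'(s)=(g(s+d)-g(s-d))/(2d)$ almost everywhere, which gives the other two cases. ∎

## 5 Convergence Analysis via Trajectory Length

By (6), the total flow $\int D_x$ is controlled by $\alpha\int N(y)$, whatever $W$ and $g_t$ may be. This lets us close a small-gain loop without assuming that the $x$-channel contracts.

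**Theorem 1.** *Let Assumption 1 hold, and let the network $W$ and the link map $g_t$ be arbitrary.*

*(a) For every $R_0>0$ there are $R,\delta>0$, depending only on $R_0$ and the costs, with the following property. Suppose that $(A,h_t)$ is $(\eta,\varepsilon,T)$-exciting on $[-R,R]$ and that $\varepsilon+\alpha(T+1/\eta)\le\delta$. Then every solution with $\|x(0)\|+\|y(0)\|\le R_0$ keeps its entries in $[-R,R]$ and satisfies*

$$\int_0^\infty\big(\|\dot x\|+\|\dot y\|+\|y\|+D_x\big)\,dt<\infty.\tag{10}$$

*In particular, it converges to a point $(x^\infty,0)$ with $\sum_i\nabla f_i(x_i^\infty)=0$.*

*(b) Suppose that $(A,h_t)$ is $(\eta,\varepsilon,T)$-exciting on $\mathbb R$, and that for some $\gamma,\mu>0$ and all $x$,*

$$\max_i\|\nabla^2f_i(x_i)\|\le\gamma,\qquad\lambda_{\min}\Big(\sum_i\nabla^2f_i(x_i)\Big)\ge n\mu.\tag{11}$$

*Put $\chi=\sqrt m\,\gamma/\mu\ge1$. Then (10) holds for every solution, provided that*

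$$\varepsilon\le\frac1{12n^3\chi},\qquad\alpha\le\frac1{36n^4\chi\gamma(T+1/\eta)}.$$

*Proof.* All integrals are over an interval $[0,t]$ on which the solution exists. Put

$$P=\int D_x,\qquad Q=\int D_y,\qquad Y=\alpha\int N(y),\qquad J=P+\alpha\int\|y\|.$$

From (6), $\int\|\dot x\|\le J$ and

$$N(x(t))+\frac2nP\le2\|x(0)\|+Y,\qquad\text{hence}\qquad P+Y\le n(\|x(0)\|+Y).\tag{12}$$

*Step 1: the length is controlled by $Y$.* Suppose that (11) holds along the solution on $[0,t]$, and put $Z=\|x(0)\|+\|y(0)\|/\gamma$. Write $\dot x_i=-\alpha\sigma/n+e_i$, where $\|e\|\le D_x+\alpha N(y)$. Since $\dot\sigma=\sum_i\nabla^2f_i(x_i)\dot x_i$, we have

$$\frac{d}{dt}|\sigma|\le-\alpha\mu|\sigma|+\gamma\|e\|,\qquad\text{so}\qquad\alpha\mu\int|\sigma|\le\|y(0)\|+\gamma(P+Y).$$

Together with (5) and (12), this gives $J\le(1+\chi)(P+Y)+\chi\|y(0)\|/\gamma\le2n\chi(Z+Y)$. Therefore

$$B:=Z+J\le3n\chi(Z+Y).\tag{13}$$

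Integrating (7) yields

$$Q\le n\gamma B,\qquad\|y(0)\|+\int\|\dot y\|\le\gamma B+Q\le2n\gamma B.\tag{14}$$

*Step 2: $Y$ is a small fraction of $B$.* Suppose in addition that the entries of $y$ stay in the interval on which $(A,h_t)$ is exciting. Apply Lemma 2 to $y$, and integrate over the starting times in $[0,t-T]$. On the remaining interval, of length at most $T$, use the bound $N(y)\le2\|y\|\le4n\gamma B$ from (14). We obtain

$$Y\le n^2\varepsilon J+\alpha n^2\Big(T\int\|\dot y\|+\frac Q\eta\Big)+4n\alpha\gamma TB\le\beta B,$$

where $\beta=n^2\varepsilon+3n^3\alpha\gamma(T+1/\eta)$. By (13),

$$Y\le3n\chi\beta\,(Z+Y).\tag{15}$$

In case (b) we have $3n\chi\beta\le1/2$, so $Y\le Z$ for every $t$. Then (13) and (14) bound the solution and prove (10).

*Step 3: confinement in case (a).* By Assumption 1, there is $R_1\ge R_0$ such that $F(x)>F(x^\perp)$ whenever $N(x)\le2R_0+1$ and $|\bar x|\ge R_1$. The function $\xi\mapsto F(x^\perp+\mathbf 1_n\otimes\xi)$ is convex, and its gradient at $\bar x$ is $\sigma$. At such points, therefore, $\bar x^\top\sigma\ge F(x)-F(x^\perp)>0$, and $|\bar x|$ decreases by (5).

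It follows from (12) that, as long as $Y\le1$, the state $x$ stays in the compact set

$$\mathcal X=\{x:N(x)\le2R_0+1,\ |\bar x|\le R_1\}.$$

Choose $\gamma,\mu$ so that (11) holds on $\mathcal X$, and put $Z_0=R_0(1+1/\gamma)\ge Z$. Choose $R\ge6n^2\gamma\chi(Z_0+1)$ with $\mathcal X\subset[-R,R]^{nm}$. Finally, choose $\delta$ so small that the hypothesis of (a) implies $3n\chi\beta(Z_0+1)\le1/2$.

As long as $Y\le1$, (13) and (14) give $\|y\|\le R$. Thus (15) applies and gives $Y\le1/2$. Since $Y$ is continuous in $t$ and starts at $0$, it never reaches $1$. Again (13) and (14) prove (10).

Finite length implies convergence. The limit of $y$ is zero because $\|y\|$ is integrable, and the last assertion follows from (5). ∎

We can now characterize the admissible links for the unmodified dynamics.

**Theorem 2.** *For a nondecreasing $g:\mathbb R\to\mathbb R$, the following are equivalent.*

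*(a) The map $g$ is strictly increasing, and*

$$\liminf_{s\to0}\frac{g(rs)-g(s)}s>0\qquad\text{for every }r>1.\tag{16}$$

*(b) For all $n,m$, all costs satisfying Assumption 1, and all $c,T,R_0>0$, there is $\bar\alpha>0$ with the following property. If $0<\alpha\le\bar\alpha$, $W$ is persistently connected, and $A$ is $(c,T)$-connected, then every solution of (1) with $\|x(0)\|+\|y(0)\|\le R_0$ converges to $(x^*,0)$.*

*Proof.* Assume (a), and take $R,\delta$ from Theorem 1(a). Put $\varepsilon=\min\{\delta,1\}/2$ and $r=1/(1-\varepsilon)$. We first note that

$$\eta_0:=\inf_{0<|s|\le R}\frac{g(rs)-g(s)}s>0.$$

Indeed, (16) handles sequences $s_k\to0$. If $s_k\to s\ne0$, then the intervals with ends $s_k$ and $rs_k$ eventually contain a fixed interval, on which $g$ has a positive increment.

Let $a<b$ lie in $[-R,R]$, put $M=\max\{b,-a\}=\max\{|a|,|b|\}$, and suppose that $b-a>\varepsilon M$. If $M=b$, then $[a,b]$ contains $[b/r,b]$. If $M=-a$, then it contains $[a,a/r]$. In both cases

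$$g(b)-g(a)\ge\frac{\eta_0M}r\ge\frac{\eta_0}{2r}(b-a).$$

When $b-a\le\varepsilon M$, the inequality in Definition 1 is trivial. Thus $(A,g)$ is $(\eta,\varepsilon,T)$-exciting on $[-R,R]$ with $\eta=c\eta_0/(2r)$. Theorem 1(a) now applies for $\alpha\le\bar\alpha:=\delta/(2T+2/\eta)$.

Consider a gap between two consecutive distinct values of one coordinate of $x_1^\infty,\dots,x_n^\infty$. Take $a<b$ inside the gap, and let $S$ be the set of agents above it. For all large $t$,

$$D_x(t)\ge c_W(S,t)\big(g(b)-g(a)\big).\tag{17}$$

By (10) and persistent connectivity, $g(b)=g(a)$. This contradicts strict monotonicity. Hence all $x_i^\infty$ coincide, and $\sum_i\nabla f_i(x_i^\infty)=0$ gives $x^\infty=x^*$.

For the converse, Example 1 in Section 6 shows that (b) fails if $g$ is not strictly increasing. Example 2 shows that (b) fails if $g$ is strictly increasing but violates (16). ∎

**Corollary 1.** *Let $g$ be nondecreasing with finite one-sided derivatives at $0$. Then Theorem 2(b) holds if and only if $g$ is strictly increasing and both derivatives are positive. If $g$ is also sector-bounded, it holds if and only if $g$ is strictly increasing.*

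*Proof.* The one-sided limits in (16) are $(r-1)g'_\pm(0)$. A sector bound gives $g'_\pm(0)\ge\kappa$. ∎

Theorem 2 covers, for example, $\tanh s$, $e^s$, $s+s^3$, $\operatorname{sgn}(s)\sqrt{|s|}$ and $s+\operatorname{sgn}(s)$. None of these is sector-bounded.

When both channels are exciting, the convergence is exponential, and the step size needs no lower bound on the Hessians.

**Theorem 3.** *Assume only that $\sum_if_i(\xi)$ has a minimizer and an everywhere positive-definite Hessian. Let $0<R\le\infty$, and let $\|\nabla^2f_i\|\le\gamma$ on $[-R,R]^m$. Suppose that $(W,g_t)$ and $(A,h_t)$ are $(\eta,0,T)$-exciting on $[-R,R]$, and that*

$$0<\alpha\le\frac1{32n^4(2n+\sqrt m)\,\gamma\,(T+1/\eta)}.\tag{18}$$

*Then every solution of (3) whose entries stay in $[-R,R]$ exists for all time and converges exponentially to $(x^*,0)$. The constants in the rate may depend on the solution.*

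*Proof.* Put $E=N(x)+N(y)/(2n\gamma)$, $D=D_x+D_y/\gamma$ and $\psi=\alpha\|y\|$. From (6) and (7),

$$\dot E\le-D/n^2+3\psi,\qquad\|\dot x\|\le D+\psi,\qquad\|\dot y\|/\gamma\le D+\psi.$$

Let $\Lambda=2n^4(1+1/(\eta T))$. Lemma 2, applied to both channels, gives $E(t)\le\Lambda n^{-2}\int_t^{t+T}(D+\psi)$. Hence

$$E(t+T)\le(1-1/\Lambda)E(t)+4\int_t^{t+T}\psi.$$

Fix $t_0\le t$ and put $\lambda=1/(\Lambda T)$. Iterate this inequality backwards from $t$, and use $\dot E\le3\psi$ on the incomplete interval that starts at $t_0$. Since $1-1/\Lambda\le e^{-\lambda T}$ and $e^{\lambda T}\le2$, we get

$$E(t)\le2e^{-\lambda(t-t_0)}E(t_0)+8\int_{t_0}^te^{-\lambda(t-\tau)}\psi(\tau)\,d\tau.\tag{19}$$

Next, $|\nabla\Phi(\bar x)-\sigma|\le\gamma E$, so (5) gives

$$\frac{d}{dt}\Phi(\bar x)\le-\frac\alpha{2n}\big(|\sigma|^2-\gamma^2E^2\big).\tag{20}$$

Take $L^2$ norms over any interval $[t_0,t_1]$ of existence. Young's inequality applied to (19), the integral of (20), and (5) give, in this order,

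$$
\begin{aligned}
\|E\|_{L^2}&\le\sqrt{2/\lambda}\,E(t_0)+(8/\lambda)\|\psi\|_{L^2},\\
\|\sigma\|_{L^2}&\le\sqrt{2n\Phi(\bar x(t_0))/\alpha}+\gamma\|E\|_{L^2},\\
\|\psi\|_{L^2}&\le2n\alpha\gamma\|E\|_{L^2}+\alpha\sqrt m\,\|\sigma\|_{L^2}.
\end{aligned}
$$

The gain around this loop is $8\alpha\gamma(2n+\sqrt m)/\lambda$, which is at most $1/2$ by (18).

Put $V=E^2+\Phi(\bar x)$, and let $C$ denote constants independent of $t_0$ and $t_1$. The three norms above are then at most $C\sqrt{V(t_0)}$. Cauchy–Schwarz in (19), together with (20), gives $V(t)\le CV(t_0)$ for $t\ge t_0$. Since $\Phi$ is coercive, $x$ is bounded, and so is $y$ by (5). The solution therefore exists for all time.

On a compact convex set containing $\xi^*$ and the trajectory of $\bar x$, the function $\Phi$ is strongly convex. Thus $\Phi(\bar x)\le C|\nabla\Phi(\bar x)|^2\le C(|\sigma|^2+E^2)$, and so $\int_{t_0}^\infty V\le CV(t_0)$. Consequently

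$$(t-t_0)V(t)\le C\int_{t_0}^tV\le C^2V(t_0).$$

Hence $V$ is at least halved over every interval of length $2C^2$, and it decays exponentially. Finally, $\|x-x^*\|+\|y\|\le C\sqrt V$ by strong convexity and (5). ∎

**Corollary 2.** *Let Assumption 1 hold, let $W$ and $A$ be $c$-connected, and let $g$ be nondecreasing.*

*(a) Suppose that $g$ is nonconstant, and fix $R_0,T>0$. For every sufficiently large amplitude $d$, there is $\bar\alpha>0$ such that, under (9) with $0<\alpha\le\bar\alpha$, every solution with $\|x(0)\|+\|y(0)\|\le R_0$ converges exponentially to $(x^*,0)$.*

*(b) Suppose that $\|\nabla^2f_i\|\le\gamma$ on $\mathbb R^m$. Under (18), every solution converges exponentially to $(x^*,0)$ in each of the following cases.*

| Link $g$ | Modulation | $\eta$ in (18) |
|---|---|---|
| $0<\kappa\le g(s)/s\le\mathcal K$ | (8) | $c\kappa^2/(2\mathcal K)$ |
| uniform quantizer with step $\rho$ | (9) with $d=\rho/2$ | $c$ |
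| $g(b)-g(a)\ge\kappa(b-a)$ for $a<b$, with $\kappa>0$ | none | $c\kappa$ |

*Proof.* For (a), take $R$ from Theorem 1(a), and choose $s_0$ with $g(s_0)>g(-s_0)$. For $d\ge R+s_0$, Lemma 3 shows that both channels are exciting on $[-R,R]$ with $\varepsilon=0$. For small $\alpha$, Theorem 1(a) confines the solution to this range, and Theorem 3 applies.

For (b), apply Theorem 3 with $R=\infty$. The first two rows follow from Lemma 3, and the third follows directly from Definition 1. ∎

A constant link carries no information, so the class of nondecreasing maps in (a) cannot be enlarged. By Section 3.2, part (b) gives global exact convergence of D-SVM under logarithmic or uniform quantization of any coarseness.

## 6 Examples

Examples 1 and 2 complete the proof of Theorem 2. In Examples 1–3, $m=1$ and all weights are symmetric.

**Example 1 (a flat piece).** Suppose that $g$ is constant on an open interval containing $a<b$. Take two agents joined by a fixed edge, with $f_1(\xi)=\frac12(\xi-a)^2$ and $f_2(\xi)=\frac12(\xi-b)^2$. For every $\alpha$, the state $x=(a,b)$, $y=0$ is an equilibrium of (1), whereas $\xi^*=(a+b)/2$.

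This state satisfies both (4) and the initialization of [1]. Every sector with $\kappa<\mathcal K$ contains an odd nondecreasing map with a flat piece. No further condition on such $\kappa,\mathcal K$ can therefore restore [1, Theorem 2].

**Example 2 (divergence without (16)).** Let $g$ be strictly increasing, and let (16) fail for some $r>1$. The costs below are even, so we may replace $g(s)$ by $-g(-s)$ and $(x,y)$ by $(-x,-y)$. We can thus assume that (16) fails as $s\downarrow0$.

Take the path $1$–$2$–$3$ and the costs $f_i(\xi)=\frac12H_i\xi^2$, where

$$(H_1,H_2,H_3)=(1+M,\ 1,\ 1-M),\qquad M=12\,\frac{r+1}{r-1}.$$

These costs satisfy Assumption 1. Given any $\alpha>0$, choose $s\in(0,1]$ with $g(rs)-g(s)\le\alpha s$. Put

$$\bar y=\frac{(r+1)s}2,\qquad y(t)\equiv(s,\bar y,rs),\qquad b=\frac{\alpha(r-1)s}8.$$

Then $Mb=3\alpha\bar y$ and $\alpha(y_3-\bar y)=\alpha(\bar y-y_1)=4b$.

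Let $z_1,z_2$ be positive, continuous, piecewise affine functions, to be chosen below. We require that $z_1(0)=z_2(0)=1/2$, that $z_1+z_2=1+bt$, and that all slopes lie in $[-b,2b]$. Define $x$ by

$$x_1-x_2=z_1,\qquad x_2-x_3=z_2,\qquad\bar x=\bar y-M(1+bt)/3.$$

Then $\sum_iH_ix_i=\sum_iy_i$ and $\dot{\bar x}=-\alpha\bar y$. With $\phi_k=4b-(b+\dot z_k)/3\in[3b,4b]$, we also have

$$\dot x_1=-\phi_1-\alpha y_1\le-\alpha s,\qquad\dot x_3=\phi_2-\alpha y_3\le-\alpha s.$$

Define the locally bounded weights

$$w_{k,k+1}=\frac{\phi_k}{g(x_k)-g(x_{k+1})},\qquad a_{12}=\frac{-H_1\dot x_1}{g(y_2)-g(y_1)},\qquad a_{23}=\frac{H_3\dot x_3}{g(y_3)-g(y_2)}.$$

Equations (1) hold for agents $1$ and $3$ by construction, and for agent $2$ by summation. The choice of $s$ gives $a_{12},a_{23}\ge1$, so $A$ is $1$-connected.

It remains to make $W$ persistently connected. We choose $z_1,z_2$ in stages. For a stage that starts at $t_0$, put $t_1=t_0+z_1(t_0)/b$, take $0<\zeta<z_1(t_0)$, and set

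$$z_1(t)=\max\{z_1(t_0)-b(t-t_0),\,\zeta\}\qquad\text{on }[t_0,t_1+1].$$

During this stage $z_2$ increases. On $[t_1,t_1+1]$ we have $x_2=x_1-\zeta$, and $x_1$ is affine with a nonzero slope that does not depend on $\zeta$. Since $g$ is locally bounded, a change of variables gives $\int_{t_1}^{t_1+1}(g(x_1)-g(x_2))\,dt=O(\zeta)$. By Jensen's inequality, $\int_{t_1}^{t_1+1}w_{12}\ge1$ once $\zeta$ is small.

In the next stage, treat $z_2$ and $w_{23}$ in the same way, and continue alternately. Then $\int_0^\infty w_{12}=\int_0^\infty w_{23}=\infty$. The initial state is bounded in terms of $r$ alone, yet $\bar x(t)\to-\infty$. Since $\alpha$ was arbitrary, Theorem 2(b) fails.

**Example 3 (smooth links on a fixed network).** For $C^1$ maps, failure does not require time-varying weights. Let $g'(0)=0$, and take two agents joined by a fixed edge, with $f_1=\xi^2$ and $f_2=-\xi^2/2$. On the three-dimensional invariant space given by (4), the Jacobian of (1) at the optimum has eigenvalues $0$, $-2\alpha$ and $\alpha$.

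Apply the centre-stable manifold theorem [17, Theorem III.7] to the time-one map. It shows that all orbits that stay near the optimum lie in a two-dimensional $C^1$ disc. The initial states of solutions that converge to the optimum therefore lie in countably many preimages of this disc under local diffeomorphisms. For every $\alpha>0$, they form a null set.

**Example 4 (the unmodulated logarithmic quantizer).** Let $q(s)=\operatorname{sgn}(s)\exp(\rho[\log|s|/\rho])$, where $[\cdot]$ denotes rounding. Then $|q(s)-s|\le(e^{\rho/2}-1)|s|$. Hence $(A,q)$ is $(c,\,2(e^{\rho/2}-1),\,T)$-exciting on $\mathbb R$ for every $(c,T)$-connected $A$. For small $\rho$ and $\alpha$, Theorem 1(a) gives convergence to some $(x^\infty,0)$.

If $W$ is persistently connected, (17) shows that $q$ is constant on each gap of $x^\infty$. Each gap then has length at most $\rho R$. Since $\sum_i\nabla f_i(x_i^\infty)=0$ and $\Phi$ is strongly convex on bounded sets, $\|x^\infty-x^*\|=O(\rho)$. Example 1 with $a=1$ and $b=e^{\rho/4}$ attains this order. The modulation (8) removes the error.

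## 7 Discussions and Future Directions

### 7.1 Concluding Remarks

Exact convergence of (1) is governed by the increments of the link map. They must be positive everywhere and must satisfy (16) at the origin. Any other nonconstant nondecreasing link can still be used if the agents modulate it with a common periodic signal. This modulation needs a shared clock. Since the model is in continuous time, we make no claim about bit rates.

### 7.2 Future Research

The step size in Theorem 2 depends on the size of the initial state. We have proved global statements only under the hypotheses of Theorems 1(b) and 3, and the powers of $n$ in them are not optimized. The necessity of (16) uses a nonconvex local cost and, for nonsmooth $g$, a network $W$ that is only persistently connected. We do not know whether (16) can be weakened for convex local costs on a fixed connected network. Transmission delays and clock errors also remain to be studied.

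## References

1. M. Doostmohammadian, A. Aghasi, H. Zarrabi. D-SVM over networked systems with non-ideal linking conditions. arXiv:2304.06667 (2023).
2. M. Doostmohammadian, A. Aghasi, T. Charalambous, U. A. Khan. Distributed support vector machines over dynamic balanced directed networks. *IEEE Control Syst. Lett.* 6 (2022).
3. M. Doostmohammadian, M. I. Qureshi, M. H. Khalesi, H. R. Rabiee, U. A. Khan. Log-scale quantization in distributed first-order methods: gradient-based learning from distributed data. arXiv:2406.00621 (2024).
4. M. Doostmohammadian, Z. R. Gabidullina, H. R. Rabiee. Nonlinear perturbation-based non-convex optimization over time-varying networks. arXiv:2408.02269 (2024).
5. M. Doostmohammadian, H. R. Rabiee. Momentum-based accelerated algorithm for distributed optimization under sector-bound nonlinearity. arXiv:2506.22855 (2025).
6. A. Nedić, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.* 27 (2017).
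7. G. Carnevale, I. Notarnicola, L. Marconi, G. Notarstefano. Triggered gradient tracking for asynchronous distributed optimization. *Automatica* 147 (2023).
8. J. Wei, X. Yi, H. Sandberg, K. H. Johansson. Nonlinear consensus protocols with applications to quantized communication and actuation. *IEEE Trans. Control Netw. Syst.* 6 (2019).
9. F. Ceragioli, C. De Persis, P. Frasca. Discontinuities and hysteresis in quantized average consensus. *Automatica* 47 (2011).
10. Y. Lu, C. De Sa. Moniqua: modulo quantized communication in decentralized SGD. *ICML* (2020).
11. A. Koloskova, S. U. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML* (2019).
12. L. Xu, X. Yi, J. Sun, Y. Shi, K. H. Johansson, T. Yang. Quantized distributed nonconvex optimization algorithms with linear convergence under the Polyak–Łojasiewicz condition. *IEEE Trans. Autom. Control* 70 (2025).
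13. J. M. Hendrickx, J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Autom. Control* 58 (2013).
14. G. Zames, N. A. Shneydor. Dither in nonlinear systems. *IEEE Trans. Autom. Control* 21 (1976).
15. S. Kar, J. M. F. Moura. Distributed consensus algorithms in sensor networks: quantized data and random link failures. *IEEE Trans. Signal Process.* 58 (2010).
16. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer (1988).
17. M. Shub. *Global Stability of Dynamical Systems.* Springer (1987).
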